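# Notes on the Limits of Enumerating Box Concept Classes Using Subconcept Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the enumeration bound of Nakamura and Kudo for Sperner family concept classes can be improved on their own example: the maximal sets of positive points that fit in an axis-parallel box containing no negative point. Fix the dimension $k\ge 2$, take $n$ positive and $m=n^{\mu}\ge n$ negative points, and ignore factors polylogarithmic in $n$. We prove that there are at most $n^{2k\mu/(\mu+1)}$ concepts, and we construct classes attaining this bound whenever $\mu+1$ is a divisor of $2k$ between $2$ and $k$. For $k=3$ the maximum is $\min\{n^3+m^2,n^4\}$ for every $m\ge n$. In these cases, if the coordinates of the positive points are given and each concept is written as a list, the optimal worst-case expected enumeration time is $n$ times the maximum number of concepts. For every $k\ge2$, $\Theta(n^k)$ subconcept queries are necessary and sufficient.

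## 1 Introduction

Axis-parallel boxes are among the simplest rules for describing numerical data. Some classification methods are built on the maximal sets of positive examples that one box can cover without covering a negative example [11]. The number of these sets limits the speed of any algorithm that lists them.

Nakamura and Kudo [12] used this family, in the plane, as their running example of a *Sperner family concept class*. Following Gunopulos et al. [9], they considered enumeration with *subconcept queries*. Their algorithm EnumSpernerFamily takes $O((d+1)|\mathcal C|n^{d+1})$ time, where $d$ is the VC dimension of the intersection closure of the class $\mathcal C$. For boxes in $\mathbb R^k$ we have $d\le 2k$, so the bound becomes $O(|\mathcal C|n^{2k+1})$. In this paper, we ask what the best possible bound for these classes is.

The main difficulty is to find how large $|\mathcal C|$ can be with $n$ positive and $m$ negative points. The maximum number of maximal empty boxes among $m$ points is $\Theta(m^k)$ [10, 2, 6], and an elementary argument gives $|\mathcal C|=O(n^{2k-2})$. We know of no earlier bound that combines $n$ and $m$, and already at $m=n^2$ the first bound adds nothing to the second. We show that, for $m=n^\mu$,

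$$|\mathcal C|\le n^{2k\mu/(\mu+1)}(\log n)^{O(1)},$$

and we construct classes with $\Omega(n^{2k-\lceil 2k/(\mu+1)\rceil})$ concepts for every integer $1\le\mu\le k-1$. The exponents differ by less than one, and they coincide when $\mu+1$ divides $2k$. Thus, for $k$ divisible by $3$ and $m=n^2$, the right exponent is $4k/3$. In three dimensions we determine the exponent for all $m\ge n$. It does not grow at all while $m$ increases from $n$ to $n^{3/2}$.

The upper bound follows from a theorem on down-sets of integer vectors. For a down-set in dimension $D$ defined by $m$ forbidden vectors, the number of maximal elements is known to be $O(m^{\lfloor D/2\rfloor})$ [3]. Our theorem also takes the size of the entries into account. Its proof treats the maximal elements as a code in which each coordinate can be recovered from a few leading bits of the others. The resulting entropy inequality is akin to the rate bound for locally recoverable codes [8] and to the satisfiability coding lemma [13]. We prove it using Fujishige's lexicographically optimal base [7].

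Finally, we give an algorithm that knows the positive points and learns about the negative points only through subconcept queries. It asks $O(n^k)$ queries, which is optimal. Its expected time is optimal up to a polylogarithmic factor in all the cases where we determine the number of concepts. For $k\ge4$ and $1<\mu<k-1$, the exact exponent remains open unless $\mu+1$ is a divisor of $2k$.

## 2 Preliminary

Throughout, $k\ge2$ is fixed, $n\ge2$ and $m\ge1$. Hidden constants may depend on $k$. The symbols $\tilde O$ and $\tilde\Theta$ also hide a factor $(\log n)^{O(1)}$. Logarithms have base 2.

Let $X\neq\emptyset$ and $Y$ be disjoint finite subsets of $\mathbb R^k$, the *positive* and the *negative* points. For $S\subseteq X$, let $\mathrm{box}(S)$ be the smallest closed axis-parallel box containing $S$. We call $S$ *consistent* if $\mathrm{box}(S)\cap Y=\emptyset$. The *box concept class* $\mathcal C(X,Y)$ consists of the maximal consistent sets, which are its *concepts*. It is a Sperner family, that is, no concept contains another. The *subconcept query* SubCon$(T)$ asks whether some concept contains $T$, or equivalently whether $T$ is consistent. Let $f_k(n,m)$ be the maximum of $|\mathcal C(X,Y)|$ over $|X|\le n$ and $|Y|\le m$.

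**Problem 1** *Given the coordinates of $X$, and subconcept queries for an unknown $Y$, write out every concept of $\mathcal C(X,Y)$ as a list of points.*

Every intersection of concepts is the trace of a box on $X$. Boxes have VC dimension $2k$ [4], so the parameter $d$ of [12] is at most $2k$. We also need the following standard Carathéodory-type fact.

**Proposition 2** *If $y\in\mathrm{box}(S)$, then $y\in\mathrm{box}(T)$ for some $T\subseteq S$ with $|T|\le k$.*

**Proof:** Take a minimal such $T$. We may suppose $|T|\ge3$. For each $x\in T$ there is an axis on which $T-\{x\}$ lies strictly on one side of $y$, while $x$ does not lie strictly on that side. Suppose that distinct points $x,x'$ have the same axis. A third point of $T$ shows that they also have the same side. But $x'\in T-\{x\}$ lies strictly on that side, a contradiction. Hence $|T|\le k$. ■

A *grid* is given by at most $n$ values on each axis. A *grid box* is a product of closed intervals, possibly single points, whose ends are grid values. It is *empty* if it contains no negative point. A *slot* is a grid value or an open interval between consecutive grid values, and a *cell* is a product of $k$ slots. Every grid box is a union of cells. Let $b_k(n,m)$ be the largest possible number of maximal empty grid boxes when $|Y|\le m$. The grid of $X$ consists of the coordinates of its points.

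**Proposition 3** *Every concept has the form $X\cap R$ for a maximal empty box $R$ of the grid of $X$. Moreover, $f_k(n,m)\le b_k(n,m)\le 2n^{2k-2}$.*

**Proof:** For a concept $C$, extend $\mathrm{box}(C)$ to a maximal empty grid box $R$. The set $X\cap R$ is consistent and contains $C$, so it equals $C$. This also gives $f_k\le b_k$.

The last inequality is the usual argument for maximal rectangles in a binary matrix. Let $I_1\times\cdots\times I_k$ be a maximal empty grid box, with $I_2=[p,q]$. If $q$ is not the last grid value, raising it by one step brings in a negative point; let $J\subseteq I_1$ be the slot containing its first coordinate. Otherwise let $J$ be any slot in $I_1$.

Then $q$ is the largest grid value for which $J\times[p,q]\times I_3\times\cdots\times I_k$ contains no negative point. Also, $I_1$ is the largest grid interval containing $J$ that keeps the box empty. Thus $(J,p,I_3,\dots,I_k)$ determines the box, and there are at most $2n\cdot n\cdot n^{2k-4}$ such tuples. ■

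## 3 Complexity of Box Concept Classes

### 3.1 Classes with Many Concepts

The known $\Omega(m^k)$ construction [10, 2, 6] divides the $2k$ directions into pairs and puts a staircase of negative points in each pair. We use larger groups.

**Theorem 4** *Let $2\le j\le k$ be an integer and let $q=\min\{n,m^{1/(j-1)}\}$. Some box concept class with at most $n$ positive and at most $m$ negative points has $\Omega(q^{2k-\lceil 2k/j\rceil})$ concepts of size at least $\lfloor n/2\rfloor$.*

**Proof:** Put $s=\lfloor q/(4k)\rfloor$. If $s<2k$, then $q$ is bounded and we can take $Y=\emptyset$. So assume $s\ge2k$.

Let $V$ be the list of directions $e_1,\dots,e_k,-e_1,\dots,-e_k$. Cut it into $\lceil 2k/j\rceil\le k$ consecutive groups, all of size $j$ except possibly the last. No group contains two opposite directions.

The positive points are the points $tv$ with $v\in V$ and $t\in\{1,\dots,s\}$, together with $\lfloor n/2\rfloor$ points on the open segment from $0$ to $e_1$. The negative points are, for each group $\Gamma$, the points

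$$\sum_{v\in\Gamma}z_vv\qquad\text{with integers } z_v\ge0 \text{ and } \sum_{v\in\Gamma}z_v=s+1 .$$

The two sets are disjoint. There are at most $n$ positive points and at most $k(s+2)^{j-1}\le(2ks)^{j-1}\le m$ negative points.

For $x\in\{0,\dots,s\}^V$, put $R(x)=\prod_i[-x_{-e_i},x_{e_i}]$. This box contains a negative point of group $\Gamma$ exactly when $\sum_{v\in\Gamma}x_v\ge s+1$.

Suppose that every $x_v$ is at least 1 and that every group has sum exactly $s$. Then $X\cap R(x)$ is consistent, has bounding box $R(x)$, and contains the $\lfloor n/2\rfloor$ extra points. Adding any other positive point raises some group sum above $s$. Hence $X\cap R(x)$ is a concept. Different vectors $x$ give different concepts, and the number of such vectors is

$$\prod_\Gamma\binom{s-1}{|\Gamma|-1}=\Omega\bigl(s^{2k-\lceil 2k/j\rceil}\bigr).\qquad ■$$

**Remark 5** *If $j$ divides $2k$ and $s\ge 2k$, this class has $d=2k$. Indeed, the concepts counted above contain $V$. Given $v\in V$, choose $x$ with $x_v=0$, all other entries positive, and all group sums equal to $s$. Any concept containing $X\cap R(x)$ contains $V-\{v\}$ and omits $v$. Intersections of these concepts shatter $V$.*

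### 3.2 An Upper Bound in Every Dimension

Let $(Z_e)_{e\in E}$ be finitely many random bits, and let $h(S)$ be the joint entropy of the bits in $S\subseteq E$. The function $h$ is monotone and submodular, and adding one element increases it by at most 1. For weights $u_e$, write $u(S)=\sum_{e\in S}u_e$. The following weights are due to Fujishige [7]; we include the short proof.

**Lemma 6** *There are weights $u_e\in[0,1]$ such that*

*(1) $u(S)\le h(S)$ for every $S\subseteq E$, and*

*(2) $u(S_t)=h(S_t)$ for every $t\ge0$, where $S_t=\{e:u_e\le t\}$.*

**Proof:** Start with $E_0=\emptyset$. While $E_{a-1}\ne E$, choose $E_a\supsetneq E_{a-1}$ minimizing

$$\theta_a=\frac{h(E_a)-h(E_{a-1})}{|E_a-E_{a-1}|},$$

and give the new elements weight $\theta_a\in[0,1]$. The set $E_{a+1}$ was a candidate at step $a$, and its ratio at that step is a weighted mean of $\theta_a$ and $\theta_{a+1}$. Hence $\theta_a\le\theta_{a+1}$. So each $S_t$ is one of the sets $E_a$, which proves (2).

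By submodularity and the choice of $E_a$,

$$h(S\cap E_a)-h(S\cap E_{a-1})\ge h\bigl(E_{a-1}\cup(S\cap E_a)\bigr)-h(E_{a-1})\ge\theta_a\,|S\cap(E_a-E_{a-1})|.$$

Summing over $a$ proves (1). ■

**Lemma 7** *Let $E$ be partitioned into sets $B_1,\dots,B_D$ of size $L\ge1$. Suppose that, for each $i$, the bits in $B_i$ are determined by the bits in a set $A_i\subseteq E-B_i$ with $h(A_i)\le M$. Then*

$$h(E)\le D\,\frac{LM}{L+M}.$$

**Proof:** Take the weights of Lemma 6. Fix $i$ and put $F=A_i\cup B_i$. For $0\le t<1$,

$$u(S_t)+u(F-S_t)\le h(S_t\cup F)=h(S_t\cup A_i)\le u(S_t)+|A_i-S_t|.$$

Since $|A_i-S_t|=|F-S_t|-|B_i-S_t|$, this gives

$$|\{e\in B_i:u_e>t\}|\le\sum_{e\in F:\ u_e>t}(1-u_e).\tag{1}$$

The right side is zero for $t$ close to 1. Therefore $u_e<1$ for all $e\in B_i$.

Multiply (1) by $(1-t)^{-2}$ and integrate over $0\le t<1$. Elements with $u_e=1$ contribute nothing, and $\int_0^a(1-t)^{-2}dt=a/(1-a)$ for $a<1$. We obtain

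$$\sum_{e\in B_i}\frac{u_e}{1-u_e}\le\sum_{e\in F:\ u_e<1}u_e\le h(F)=h(A_i)\le M.$$

The function $a/(1-a)$ is convex on $[0,1)$. So the mean $\bar u=u(B_i)/L$ satisfies $\bar u/(1-\bar u)\le M/L$, that is, $u(B_i)\le LM/(L+M)$. Now sum over $i$ and use $h(E)=u(E)$. ■

For a finite set $G\subseteq\mathbb Z_{\ge0}^D$, define the down-set

$$U(G)=\{x\in\mathbb Z_{\ge0}^D:\ x\not\ge g\text{ for every }g\in G\},$$

where vectors are compared coordinatewise. If $x$ is maximal in $U(G)$, then for each $i$ some $g\in G$ satisfies $g_i=x_i+1$ and $g_j\le x_j$ for all $j\ne i$. We call $g$ a *blocker* of $x$ in coordinate $i$.

**Theorem 8** *Let $G\subseteq\{0,\dots,n\}^D$ and $|G|\le m=n^\mu$. The number of maximal elements of $U(G)$ is at most*

$$2^D(\log n+2)^{D(D-1)}\,n^{D\mu/(\mu+1)}.$$

**Proof:** Put $L=\lfloor\log n\rfloor+1$. Every coordinate of a maximal element is less than $n$, so it can be written with $L$ bits. Let $[z]_w$ be the number obtained from $z$ by keeping its first $w$ bits and setting the others to zero.

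For each maximal $x$ and each $i$, fix a blocker $g^i$ in coordinate $i$. For $j\ne i$, let $w_{ij}$ be the least $w\in\{0,\dots,L\}$ with $[x_j]_w\ge g^i_j$. Call the array $(w_{ij})$ the *type* of $x$. There are at most $(L+1)^{D(D-1)}$ types.

Fix a type that occurs, and choose $x$ uniformly among the maximal elements of that type. Let $B_i$ index the bits of $x_i$. Let $A_i$ index the first $w_{ij}$ bits of $x_j$, for all $j\ne i$. We check the two hypotheses of Lemma 7.

*The bits in $A_i$ determine $x_i$.* Consider the vector with entry $t$ in coordinate $i$ and entry $[x_j]_{w_{ij}}$ in each coordinate $j\ne i$. For $t\le x_i$ it is at most $x$, so it belongs to $U(G)$. For $t>x_i$ it is at least $g^i$, so it does not. Thus $x_i$ is the largest $t$ for which this vector belongs to $U(G)$.

*The blocker $g^i$ determines the bits in $A_i$.* If $w_{ij}=0$, coordinate $j$ contributes no bits. If $w=w_{ij}\ge1$, minimality gives

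$$[x_j]_w-2^{L-w}\le[x_j]_{w-1}<g^i_j\le[x_j]_w.$$

Hence $[x_j]_w$ is the least multiple of $2^{L-w}$ that is at least $g^i_j$. There are at most $m$ possible blockers, so $h(A_i)\le M$ with $M=\log m$.

By Lemma 7, at most $2^{DLM/(L+M)}$ maximal elements have the fixed type. Both partial derivatives of $LM/(L+M)$ lie in $[0,1]$, and $L\le\log n+1$. Therefore $LM/(L+M)\le1+\frac{\mu}{\mu+1}\log n$. Multiplying by the number of types completes the proof. ■

The same observation on derivatives shows that multiplying $m$ by $K\ge1$ multiplies the bound by at most $K^D$.

**Corollary 9** *For $m=n^\mu$, we have $f_k(n,m)\le b_k(n,m)=\tilde O(n^{2k\mu/(\mu+1)})$. If $\mu+1$ is a divisor of $2k$ between $2$ and $k$, then*

$$f_k(n,n^\mu)=\tilde\Theta\bigl(n^{2k\mu/(\mu+1)}\bigr).$$

*For $m\ge n^{k-1}$, we have $f_k(n,m)=\Theta(n^{2k-2})$.*

**Proof:** Let the grid values on axis $i$ be $c_{i,0}<\dots<c_{i,n_i-1}$. Encode a grid box by $2k$ integers, replacing its side $[c_{i,a},c_{i,b}]$ by the pair $(n_i-1-a,\ b)$. Inclusion of boxes becomes the coordinatewise order.

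Ignore negative points outside the largest grid box. For each remaining negative point, put into $G$ the code of the smallest grid box containing it. Also, for each of the $2k$ coordinates, put into $G$ the vector whose only nonzero entry is $n_i$ in that coordinate, where $i$ is its axis.

The code of a grid box lies in $U(G)$ exactly when the box is empty. A vector of $U(G)$ that dominates such a code is itself the code of a grid box. So maximal empty grid boxes give distinct maximal elements of $U(G)$. Apply Theorem 8 with $D=2k$ and $|G|\le(2k+1)m$.

The remaining claims follow from Theorem 4 with $j=\mu+1$ and $j=k$, respectively, and from Proposition 3. ■

**Example 10** *Let $k=6$. For $m=n,\ n^2,\ n^3,\ n^5$, the maximum numbers of concepts are $n^6,\ n^8,\ n^9,\ n^{10}$, up to polylogarithmic factors. The bound $O(\min\{m^k,n^{2k-2}\})$ gives $n^{10}$ in each of the last three cases.*

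### 3.3 The Three-Dimensional Case

Between integer values of $\mu$, the true exponent can be smaller than that of Corollary 9. We now determine it for $k=3$, starting from a well-known linear bound.

**Lemma 11** *For $G\subseteq\mathbb Z_{\ge0}^3$, the set $U(G)$ has at most $2|G|$ maximal elements.*

**Proof:** Sort $G$ by the third coordinate. Let $U_t$ be the planar down-set defined by the projections of the first $t$ vectors. The set $U_0$ has no maximal element. A maximal element of $U_t$ that is not maximal in $U_{t-1}$ has the $t$-th projection as a blocker. This fixes one of its two coordinates, so there are at most two such elements.

If $x$ is maximal in $U(G)$, then $(x_1,x_2)$ is maximal in $U_t$, where $t$ counts the vectors $g\in G$ with $g_3\le x_3$. Since $(x_1,x_2)$ determines $x$, the claim follows. ■

**Theorem 12** *We have $b_3(n,m)=O((n^3+m^2)\log^3n)$. Consequently, for every $m\ge n$,*

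$$f_3(n,m)=\tilde\Theta\bigl(\min\{n^3+m^2,\ n^4\}\bigr).$$

**Proof:** The second claim follows from the first, Proposition 3, and Theorem 4 with $j=2$ and $j=3$. We prove the first.

On each axis, build a binary search tree on the grid values by repeatedly splitting at the median. A subtree rooted at depth $\ell$ holds at most $n/2^\ell$ consecutive values. For a grid interval, take the highest node whose value lies in the interval. Both ends of the interval belong to the subtree of that node.

Doing this on all three axes assigns to each grid box $R$ a triple of nodes. Their values form a point $o$, and their subtrees span a grid box $Q$, with $o\in R\subseteq Q$.

Fix a triple, of depths $\ell_1,\ell_2,\ell_3$. Put $n_i=n/2^{\ell_i}$, and name the axes so that $n_1\ge n_2\ge n_3$. Let $m_Q=|Y\cap Q|$. We claim that the number of maximal empty grid boxes assigned to this triple is

$$O\bigl(n_1n_2n_3+(m_Q+6)^2\bigr).\tag{2}$$

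Describe such a box by six integers $x_v$, one for each direction $v\in\{\pm e_1,\pm e_2,\pm e_3\}$. Here $x_v$ is the number of grid steps from $o$ to the face in direction $v$. It takes at most $n_i$ values when $v=\pm e_i$.

As in Corollary 9, $x$ is maximal in $U(G)$ for a set $G$ with at most $m_Q+6$ vectors. Each negative point in $Q$ contributes the numbers of steps needed to reach it from $o$, and six more vectors express the boundary of $Q$. Each vector in $G$ vanishes outside some *octant*, that is, a set of three directions with one from each axis.

For each $v$, choose a blocker of $x$ in coordinate $v$, and an octant $O_v\ni v$ outside which that blocker vanishes. Draw arcs from $v$ to the other two members of $O_v$. There are at most $4^6$ resulting digraphs, so we may fix one.

The value $x_v$ is determined by the values at its two out-neighbors. Indeed, keep those two values and set the other coordinates to zero; then $x_v$ is the largest entry at $v$ that leaves the vector in $U(G)$. Therefore, if a set $W$ of directions induces an acyclic digraph, the coordinates outside $W$ determine $x$. Call two directions *mates* if there are arcs between them in both directions. There are three cases.

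*Case 1: some $u\notin\{e_1,-e_1\}$ has no mate in $\{e_1,-e_1\}$.* Then $W=\{e_1,-e_1,u\}$ is acyclic. The remaining coordinates have at most $n_2^2n_3\le n_1n_2n_3$ possible values.

Otherwise, recall that each direction has exactly one arc into each other axis. So $e_1$ has mates $u_2\in\{\pm e_2\}$ and $u_3\in\{\pm e_3\}$, and $-e_1$ has mates $-u_2$ and $-u_3$. These are all the arcs incident with $e_1$ and $-e_1$.

*Case 2: $u_2,u_3$ are not mates, or $-u_2,-u_3$ are not mates.* Then $\{-e_1,u_2,u_3\}$ or $\{e_1,-u_2,-u_3\}$ is acyclic. The remaining coordinates have at most $n_1n_2n_3$ possible values.

*Case 3: both pairs are mates.* Put $O=\{e_1,u_2,u_3\}$. The three blockers chosen for $O$ vanish outside $O$. Hence the restriction of $x$ to $O$ is maximal in the three-dimensional down-set defined by the vectors of $G$ that vanish outside $O$. The same holds for $-O$. Lemma 11 leaves at most $4(m_Q+6)^2$ possibilities.

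This proves (2). For fixed depths there are at most $n^3/(n_1n_2n_3)\le n^3$ triples, and their boxes $Q$ are pairwise disjoint. Thus (2) sums to $O(n^3+m^2)$. There are $O(\log^3n)$ choices of depths. ■

## 4 Enumeration Algorithm

### 4.1 Algorithm EnumBoxClass

Algorithm EnumBoxClass, shown in Figure 1, works on the grid of $X$. It first replaces the unknown set $Y$ by a substitute $Y'$ that defines the same class and is not much larger. It then finds the maximal empty grid boxes for $Y'$ by inserting the points in random order, following Clarkson and Shor [5].

For a point $y$ in a grid box $R$, a *piece* of $R$ at $y$ is the largest grid box in $R$ lying strictly on a chosen side of $y$ along a chosen axis, if there is one. There are at most $2k$ pieces.

```
EnumBoxClass(X)
 1: ask SubCon(T) for every T ⊆ X with 1 ≤ |T| ≤ k
 2: Z ← the cells lying in no box(T) whose answer was 'yes'
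 3: H ← the list of all box(T) whose answer was 'no';  Y' ← ∅
 4: for θ = 2^⌈k log n⌉, ..., 4, 2, 1 do
 5:    for each cell z in Z do
 6:       if z lies in at least θ boxes of H then
 7:          add a point of z to Y' and delete these boxes from H
 8: for each R reported by MaxEmptyBoxes(Y') do
 9:    if X ∩ R is a concept of C(X,Y') not yet written then write it

MaxEmptyBoxes(Y')
 1: arrange Y' in a uniformly random order y_1, y_2, ...
 2: put the largest grid box into a queue
 3: while the queue is not empty do
 4:    remove a box R from the queue
 5:    if R contains no point of Y' then report R
 6:    else
 7:       i ← the least index with y_i ∈ R
 8:       for each piece R' of R at y_i do
 9:          if R' is a maximal empty grid box for {y_1,...,y_i}
                and has never been queued then queue R'
```

Figure 1: Algorithm EnumBoxClass

**Lemma 13** *After line 7, $\mathcal C(X,Y')=\mathcal C(X,Y)$ and $|Y'|=O(m\log n)$.*

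**Proof:** Every cell containing a point of $Y$ belongs to $Z$, and every box of $H$ contains one of these at most $m$ cells. At the start of the pass with threshold $\theta$, each cell of $Z$ lies in fewer than $2\theta$ remaining boxes. This holds initially because $|H|\le n^k$, and later because of the preceding pass. Hence at most $2\theta m$ boxes remain, and the pass adds at most $2m$ points. There are $O(\log n)$ passes, and the last one leaves $H$ empty.

Let $S$ be consistent for $Y$. By Proposition 2, every cell in $\mathrm{box}(S)$ lies in some $\mathrm{box}(T)$ with answer 'yes'. So $\mathrm{box}(S)$ avoids $Y'$.

Let $S$ be inconsistent for $Y$. By Proposition 2, some $T\subseteq S$ received the answer 'no'. Its box was deleted from $H$, so $\mathrm{box}(S)$ contains a point of $Y'$. ■

**Lemma 14** *MaxEmptyBoxes reports exactly the maximal empty grid boxes for $Y'$. The expected number of queued boxes is $O(b_k(n,|Y'|)\log n)$.*

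**Proof:** Let $\mathcal R_i$ be the family of maximal empty grid boxes for $\{y_1,\dots,y_i\}$. Every queued box belongs to some $\mathcal R_i$.

Conversely, let $R'\in\mathcal R_i-\mathcal R_{i-1}$. It is properly contained in some $R\in\mathcal R_{i-1}$, and $y_i$ is then the first point in $R$. Since $R'$ avoids $y_i$, it lies in a piece of $R$ at $y_i$. By maximality it equals that piece. By induction, all members of all the families $\mathcal R_i$ are queued. Those containing no point of $Y'$ are exactly the members of the last family.

Now condition on the set $\{y_1,\dots,y_i\}$, which fixes $\mathcal R_i$. A box of $\mathcal R_i$ is absent from $\mathcal R_{i-1}$ only if $y_i$ is the only one of these points in one of its at most $2k$ one-step extensions. This has probability at most $2k/i$. So the expected number of queued boxes is at most

$$1+2k\,b_k(n,|Y'|)\sum_{i\le|Y'|}\frac1i.$$

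Finally, $Y'$ has at most one point in each cell, so $|Y'|\le(2n)^k$. ■

**Theorem 15** *EnumBoxClass solves Problem 1 without knowing $m$. It asks at most $n^k$ queries and runs in expected time*

$$\tilde O\bigl(n^k+n\cdot b_k(n,O(m\log n))\bigr).$$

**Proof:** Correctness follows from Lemmas 13 and 14 and Proposition 3. Queries are asked only in line 1.

For the time bound, number the slots on each axis. A *dyadic box* is a product of ranges of slot numbers of the form $\{a2^t,\dots,(a+1)2^t-1\}$. There are $O(n^k)$ dyadic boxes. Each cell lies in $O(\log^kn)$ of them, and each grid box is a disjoint union of $O(\log^kn)$ of them.

For line 2, mark the dyadic parts of the boxes with answer 'yes'. For lines 4–7, keep at each dyadic box a list and a count of the remaining boxes of $H$ that have it as a part. Testing a cell or deleting a box then takes $\tilde O(1)$ time. Thus lines 1–7 take $\tilde O(n^k)$ time.

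Next store, at each dyadic box, the least index of a point of $Y'$ in it. The first point in any grid box can then be found in $\tilde O(1)$ time. Maximality of a piece is tested on its one-step extensions, and duplicates are detected with a search tree. So each queued box costs $\tilde O(1)$ time.

Line 9 computes $X\cap R$ and tries adding each other positive point, which takes $\tilde O(n)$ time. Repeated concepts are recognized by their bounding boxes. Lemmas 13 and 14 now give the bound. ■

### 4.2 Lower Bounds on Enumeration

The lower bound on queries is a geometric form of the familiar argument that hides one exceptional set [1].

**Theorem 16** *Let $n\ge k$. Any randomized algorithm that solves Problem 1 with probability at least $2/3$ asks at least $\lfloor n/k\rfloor^k/3$ queries in expectation on some input with at most $n$ positive points. This holds even under the promise $|Y|\le2k$.*

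**Proof:** Put $s=\lfloor n/k\rfloor$ and $e_{k+1}=e_1$. Let $X$ be the union of the sets

$$X_i=\{p_i(t):t=1,\dots,s\},\qquad p_i(t)=-te_i+(s+1-t)e_{i+1}\qquad(1\le i\le k).$$

Call $S\subseteq X$ *full* if it meets every $X_i$. A point whose coordinates are all negative, or all positive, lies in $\mathrm{box}(S)$ only if $S$ is full. If $S$ is full, then $\mathrm{box}(S)\supseteq[-1,1]^k$.

Let $\mathbf 1$ be the all-one vector. For $Y_0=\{-\mathbf 1\}$, the consistent sets are exactly those that are not full. For $\tau\in\{1,\dots,s\}^k$, let $Y_\tau$ consist of the points

$$-\mathbf 1-\tau_ie_i\quad\text{and}\quad\mathbf 1+(s+1-\tau_i)e_{i+1}\qquad(1\le i\le k).$$

For a full set $S$, the first point lies in $\mathrm{box}(S)$ exactly when $S$ contains some $p_i(t)$ with $t>\tau_i$. The second does so exactly when $S$ contains some $p_i(t)$ with $t<\tau_i$. Hence the only full set consistent for $Y_\tau$ is $T_\tau=\{p_1(\tau_1),\dots,p_k(\tau_k)\}$.

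The classes for $Y_0$ and $Y_\tau$ are different, but their answers differ only on the query $T_\tau$. So, on input $Y_0$, the algorithm must ask $T_\tau$ with probability at least $1/3$. Sum over all $s^k$ choices of $\tau$. ■

**Corollary 17** *The worst-case query complexity of Problem 1 is $\Theta(n^k)$ for every $m\ge2k$. Its optimal worst-case expected time, with at most $n$ positive and $m$ negative points, is**(1) $\tilde\Theta(n^{1+2k\mu/(\mu+1)})$ if $m=n^\mu$ and $\mu+1$ is a divisor of $2k$ between $2$ and $k$,*

*(2) $\tilde\Theta(n^{2k-1})$ if $m\ge n^{k-1}$, and*

*(3) $\tilde\Theta(\min\{n^4+nm^2,\ n^5\})$ if $k=3$ and $m\ge n$.*

**Proof:** The claim on queries is Theorems 15 and 16. For the upper bounds on time, insert Corollary 9, Proposition 3 and Theorem 12 into Theorem 15. Replacing $m$ by $O(m\log n)$ changes these bounds only by polylogarithmic factors.

For the lower bounds, use Theorem 4 with $j=\mu+1$, with $j=k$, and with $j\in\{2,3\}$, respectively. Each concept counted there has at least $\lfloor n/2\rfloor$ points, so writing the output already takes the stated time. ■

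### 4.3 Relation to Algorithm EnumSpernerFamily

The examples behind Corollary 17 have $d=2k$ for large $n$, by Remark 5. On them, Theorem 14 of [12] gives the time bound $O(|\mathcal C|n^{2k+1})$. In the cases of Corollary 17, the worst-case value of this bound can therefore be reduced by a factor $n^{2k}$ and no more, up to polylogarithmic factors. For example, with arbitrarily many negative points it falls from $n^{4k-1}$ to $n^{2k-1}$.

The faster algorithm uses the coordinates of the positive points, whereas EnumSpernerFamily applies to every Sperner family. Our lower bounds hold whether or not the coordinates are available. So does the upper bound of $n^k$ queries, since by Proposition 2 the answers in line 1 determine the class. We do not know whether the time bounds can be attained without the coordinates.
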